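\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}

\title{A One-Step Consistency Proof for\\ Multi-Expert Learning-to-Defer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-expert learning-to-defer (L2D), each input is answered by a
classifier or by one of $J$ experts. Montreuil, Carlier, Ng, and Ooi train
such a system with a \emph{decoupled surrogate} of total expert weight
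$\lambda$. They bound its excess defer risk by
$\max\{\sqrt2,\sqrt{2J/\lambda}\}$ times the square root of its excess
surrogate risk. Their proof combines the Bayes rule, a Kullback--Leibler
decomposition, a four-case comparison, and the inequalities of Pinsker and
Jensen. We prove the same theorem by a single update of the predictor. At
unit per-expert weight, if a policy beats the plug-in policy by $\delta$,
then shifting two logits by $\delta$ lowers the surrogate risk by at least
$\delta^2/2$. The proof takes three short paragraphs, and its only analytic
inputs are the convexity of the exponential and
$\cosh\delta\le e^{\delta^2/2}$. A weighted version of the update gives the
constant $\max\{\sqrt2,\sqrt{J/\lambda}\}$, which is optimal with at least
two classes and two experts.
\end{abstract}

\section{Introduction}

Learning-to-defer (L2D) lets a classifier pass some of its inputs to outside
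experts \citep{madras2018,mozannar2020}. With $K$ classes and $J$ experts, a
policy selects one of $K+J$ actions and pays for a wrong final answer.
Training minimizes a smooth surrogate of this cost, so one needs to know that
a nearly optimal surrogate risk yields a nearly optimal policy.

\citet{montreuil2026} establish such a guarantee for their decoupled
surrogate, which adds one binary log loss per expert to the class log loss.
Their argument treats the problem as one of estimation. It identifies the
optimal policy and the optimal predictor at each input, relates both excess
risks to the error in the estimated probabilities, and integrates over
inputs.

We show that neither optimum needs to be identified. To bound the excess
surrogate risk from below, it is enough to exhibit one better predictor, and
\emph{any better policy supplies one}. At each input, raise the logit of the
action taken by the better policy and lower the logit of the action currently
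taken. When the surrogate is written as a single negative log-likelihood,
this update is an exponential tilt, and its gain can be read off from the
normalizer.

\paragraph{Contributions.}
\begin{itemize}[itemsep=1pt,topsep=2pt,leftmargin=*]
\item[--] We give a self-contained proof of the consistency bound of
\citet{montreuil2026}, for every distribution, every $\lambda>0$, and all
measurable estimates, including those that take the values $0$ and $1$. It
has no case analysis and quotes no external result
(Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}).
\item[--] As a separate supplement, we adapt the step size to each head and
obtain the best possible constant for $K,J\ge2$
(Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Related Work}\label{sec:related}

Consistent L2D surrogates were developed by \citet{mozannar2020} for one
expert and by \citet{verma2023} and \citet{mao2024} for several. The
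decoupled surrogate and Theorem~\ref{thm:main} are due to
\citet[Section~5]{montreuil2026}. Their Appendix~C.5 contains the only
earlier proof of the theorem that we know.

\paragraph{Conditional-risk arguments.}
The usual route to an excess-risk bound compares conditional risks and then
applies Jensen's inequality \citep{zhang2004,bartlett2006}. General versions
for plug-in rules bound the conditional regret by a norm of the estimation
error and control that norm by strong convexity
\citep{nowak2019,blondel2019}. For log loss, the strong convexity is
Pinsker's inequality. The earlier proof belongs to this family.

\paragraph{Improvement steps and exponential tilting.}
The ideas we combine are known. \citet{gopalan2023} use the loss difference
between a plug-in rule and a competitor as a test function, noting that its
mean has a known sign when labels are drawn from the predictor itself.
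Turning an advantage into a quadratic gain by an additive score update is the
basic step of boosting \citep{freund1997}, and \citet{blasiok2023} use such
logit updates to relate cross-entropy to calibration error. Our bound on the
normalizer is the simplest case of the lemma of \citet{hoeffding1963}.
Together with the Donsker--Varadhan variational formula, which rests on
tilting, that lemma gives a standard proof of Pinsker's inequality
\citep[Chapter~4]{boucheron2013}. What we add is the observation that tilting
by a difference of defer losses keeps a decoupled predictor decoupled, so
this one calculation proves the whole L2D theorem.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Multi-expert learning to defer.}
Let $(X,Y,M_1,\dots,M_J)$ have any distribution on $\X\times[K]\times[K]^J$,
where $X$ is the input, $Y$ the label, and $M_j$ the answer of expert $j$.
The symbol $\E$ always refers to this distribution. Put
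$T_j\coloneqq\mathbf 1\{M_j=Y\}$ and
\[
Z\coloneqq(Y,T_1,\dots,T_J)\in\Z\coloneqq[K]\times\{0,1\}^J,
\]
with realizations $z=(y,t_1,\dots,t_J)$. A \emph{policy} $f=(h,r)$ is a pair
of measurable maps, a classifier $h:\X\to[K]$ and a router
$r:\X\to\{0\}\cup[J]$.

\begin{definition}[Defer loss]\label{def:defer}
The loss of the policy $f=(h,r)$ is
\begin{equation}\label{eq:defer}
\ell_f(x,z)\coloneqq
\begin{cases}
\mathbf 1\{h(x)\ne y\}, & \text{if } r(x)=0,\\
1-t_j, & \text{if } r(x)=j\in[J].
\end{cases}
\end{equation}
We write $\risk_\perp(f)\coloneqq\E[\ell_f(X,Z)]$, and $\risk_\perp^\star$
for the infimum over policies.
\end{definition}

\paragraph{Surrogate and plug-in policy.}
A \emph{predictor} is a pair of measurable maps $p:\X\to\Delta^K$ and
$u:\X\to[0,1]^J$, where $\Delta^K$ is the set of probability vectors on
$[K]$. Its \emph{plug-in policy} $f_{p,u}$ selects the class or expert with
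the largest value among $p_1(x),\dots,p_K(x),u_1(x),\dots,u_J(x)$. Any
measurable tie-breaking rule is allowed, including that of
\citet{montreuil2026}, which favors the classifier.

\begin{definition}[Decoupled surrogate, \citealp{montreuil2026}]
\label{def:dec}
With the conventions $0\log0=0$ and $-\log0=+\infty$, let
\begin{align*}
A(p)&\coloneqq\E[-\log p_Y(X)],\\
B(u)&\coloneqq\sum_{j=1}^J
\E\bigl[-T_j\log u_j(X)-(1-T_j)\log(1-u_j(X))\bigr].
\end{align*}
For $\lambda>0$, the decoupled risk is
$\risk_\lambda(p,u)\coloneqq A(p)+\frac{\lambda}{J}B(u)$, and
$\risk_\lambda^\star$ is its infimum over predictors.
\end{definition}

These risks may be infinite. Their infima are finite, because the losses are
nonnegative and uniform estimates have finite risk.

\section{The Tilting Argument}\label{sec:tilt}

\subsection{Formulation as a Single Likelihood}

A predictor assigns to each input $x$ a product law on the finite set $\Z$,
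\begin{equation}\label{eq:product}
Q_{p,u}(z\mid x)\coloneqq
p_y(x)\prod_{j=1}^J u_j(x)^{t_j}\bigl(1-u_j(x)\bigr)^{1-t_j},
\end{equation}
where $0^0=1$. Every product law on $\Z$ has this form, with $p$ and $u$
given by its marginals. Taking logarithms shows that, at $\lambda=J$,
\begin{equation}\label{eq:nll}
\risk_J(p,u)=\E\bigl[-\log Q_{p,u}(Z\mid X)\bigr].
\end{equation}
This only rewrites the loss. Under the data distribution, the label and the
experts may depend on one another in any way.

\subsection{Consistency from One Update}

\begin{restatable}[Consistency bound of Montreuil et al.]{theorem}{mainthm}
\label{thm:main}
For every distribution, every $\lambda>0$, and every predictor $(p,u)$,
\[
\risk_\perp(f_{p,u})-\risk_\perp^\star
\le\max\Bigl\{\sqrt2,\ \sqrt{2J/\lambda}\Bigr\}
\sqrt{\risk_\lambda(p,u)-\risk_\lambda^\star}\,.
\]
\end{restatable}

The proof is in Appendix~\ref{app:main}. Given a policy $g$ that beats
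$f=f_{p,u}$ by $\delta$, it multiplies $Q_{p,u}$ by
$e^{\delta(\ell_f-\ell_g)}$ and renormalizes. For softmax and sigmoid heads,
this adds $\delta$ to the logit of the action of $g$ and subtracts $\delta$
from the logit of the action of $f$. The same formula covers class actions
and expert actions, so no cases arise.

\paragraph{Comparison with existing proofs.}
The original proof can be shortened by merging its four cases into the
generic plug-in inequality of Section~\ref{sec:related}.
Table~\ref{tab:comparison} therefore includes this streamlined version, in
which all the other steps remain. Both versions also quote Pinsker's
inequality. Our entire argument is about as long as a proof of that
inequality alone.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs of Theorem~\ref{thm:main}.
\checkmark\ = used; -- = not used.}
\label{tab:comparison}
\begin{tabular}{@{}lccc@{}}
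\toprule
& Original & Streamlined & \textbf{Tilting}\\
\midrule
Conditional risks and the Bayes rule & \checkmark & \checkmark & --\\
Surrogate minimizer and KL decomposition & \checkmark & \checkmark & --\\
Regret bounded by estimation error & four cases & one inequality & --\\
Jensen's inequality over inputs & \checkmark & \checkmark & --\\
Closure of product laws under the tilt & -- & -- & \checkmark\\
Analytic estimate & Pinsker & Pinsker & $\cosh$ bound\\
& (quoted) & (quoted) & (proved)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Why the product form matters.}
One might instead apply Pinsker's inequality directly to $Q_{p,u}$ and the
true law of $Z$ given $X$. That would measure the excess
of~\eqref{eq:nll} over the best \emph{joint} law. With conditionally
dependent experts, this excess is positive even at the best decoupled
predictor. The tilted law is still a product, so it can be compared with
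$\risk_J^\star$ itself.

\subsection{The Optimal Constant}

Theorem~\ref{thm:main} moves every head by the same step. Dividing the step
of each head by its weight in the loss improves the constant whenever
$\lambda<J$ (proof in Appendix~\ref{app:sharp}).

\begin{restatable}[Optimal transfer constant]{proposition}{sharpprop}
\label{prop:sharp}
Theorem~\ref{thm:main} holds with the constant
$C\coloneqq\max\{\sqrt2,\sqrt{J/\lambda}\}$. For each $K\ge2$, $J\ge2$, and
$\lambda>0$, it fails with any smaller constant.
\end{restatable}

For $K,J\ge2$, the constant $\sqrt2$ is thus valid exactly when
$\lambda/J\ge1/2$, and growth of order $\sqrt J$ at fixed $\lambda$ cannot be
avoided.

\section{Conclusion}
At unit per-expert weight, the decoupled surrogate is the log loss of a
product law, and the loss of each action depends on one coordinate of that
law. These two facts turn any improvement of the plug-in policy into an
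explicit improvement of the predictor, which proves the consistency bound.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\mainthm*
\begin{proof}
Write $f=f_{p,u}$ and $Q=Q_{p,u}$. Since $p$ and $u$ are optimized
separately,
\[
\risk_\lambda(p,u)-\risk_\lambda^\star
=\bigl(A(p)-\inf A\bigr)+\tfrac{\lambda}{J}\bigl(B(u)-\inf B\bigr)
\ge\min\bigl\{1,\tfrac{\lambda}{J}\bigr\}
\bigl(\risk_J(p,u)-\risk_J^\star\bigr).
\]
It therefore suffices to prove $\risk_J(p,u)-\risk_J^\star\ge\delta^2/2$ for
every policy $g$ with $\delta\coloneqq\risk_\perp(f)-\risk_\perp(g)\ge0$, and
then take the supremum over $g$.

Put $D\coloneqq\ell_f-\ell_g$, so that $|D|\le1$ and $\E[D(X,Z)]=\delta$. Fix
$x$ and drop it from the notation. Under $Q$, class $k$ has mean loss $1-p_k$
and expert $j$ has mean loss $1-u_j$. The policy $f$ selects the smallest of
these, so $\sum_zQ(z)D(z)\le0$. Convexity of $d\mapsto e^{\delta d}$ on
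$[-1,1]$ gives $e^{\delta D}\le\cosh\delta+D\sinh\delta$, and hence
\begin{equation}\label{eq:normalizer}
N\coloneqq\sum_{z\in\Z}Q(z)\,e^{\delta D(z)}
\le\cosh\delta\le e^{\delta^2/2},
\end{equation}
where the last step compares power series using $(2n)!\ge2^nn!$.

By~\eqref{eq:defer}, each of $\ell_f$ and $\ell_g$ depends on a single
coordinate of $z$. The law
$\tilde Q\coloneqq Q\,e^{\delta\ell_f}e^{-\delta\ell_g}/N$ is therefore again
a product. Its marginals are measurable in $x$ by this formula, so
$\tilde Q=Q_{\tilde p,\tilde u}$ for a predictor $(\tilde p,\tilde u)$.
By~\eqref{eq:normalizer}, $-\log\tilde Q\le-\log Q-\delta D+\delta^2/2$ at
every $(x,z)$, with $+\infty$ allowed. Taking expectations at $(X,Z)$ and
using~\eqref{eq:nll},
\[
\risk_J^\star\le\risk_J(\tilde p,\tilde u)
\le\risk_J(p,u)-\delta^2+\delta^2/2
=\risk_J(p,u)-\delta^2/2.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

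This appendix is not used in the proof of Theorem~\ref{thm:main}.

\sharpprop*
\begin{proof}
We first tilt each factor of $Q$ by its own amount, and then give two
examples that match the resulting bound.

\paragraph{Upper bound.}
Take $f,g,\delta,D,Q$ as in Appendix~\ref{app:main} and fix $x$. Write
$z=(z_0,\dots,z_J)$ with $z_0=y$, and let $q_0,\dots,q_J$ be the factors of
$Q$. With $w_0=1$ and $w_j=\lambda/J$ for $j\ge1$, the surrogate loss is
$-\sum_iw_i\log q_i(z_i)$.

Assign each of the two terms $\ell_f$ and $-\ell_g$ to the coordinate named
by its router. This gives $D=\sum_iD_i(z_i)$. Let $n_i$ be the number of
terms assigned to coordinate $i$, and put $L_i=\max D_i-\min D_i$. Then
$L_i\le n_i$ and $\sum_in_i=2$. For $j\ge1$ we also have $L_j\le1$, since the
two terms cancel when both policies select expert $j$. Thus $L_0^2\le2n_0$
and $L_j^2\le n_j$, so
\[
\sum_iL_i^2/w_i\le C^2\sum_in_i=2C^2.
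\]

Let $\varphi_i(s)=\log\sum_vq_i(v)e^{sD_i(v)}$. Then $\varphi_i(0)=0$ and
$\sum_i\varphi_i'(0)=\sum_zQ(z)D(z)\le0$. As in the usual proof of
Hoeffding's lemma, $\varphi_i''(s)$ is the variance of $D_i$ under the law
proportional to $q_ie^{sD_i}$. It is at most $L_i^2/4$, because $D_i$ lies
within $L_i/2$ of a constant.

Now set $s=2\delta/C^2$ and replace each $q_i$ by
$q_i\exp\bigl(sD_i/w_i-\varphi_i(s/w_i)\bigr)$. These laws are measurable in
$x$ and define a predictor. By Taylor's theorem, the amount added to the
surrogate loss is
\[
-sD+\sum_iw_i\varphi_i(s/w_i)
\le-sD+s\sum_i\varphi_i'(0)+\frac{s^2}{8}\sum_i\frac{L_i^2}{w_i}
\le-sD+\frac{s^2C^2}{4}.
\]
The right side has expectation $-\delta^2/C^2$. Hence
$\risk_\lambda(p,u)-\risk_\lambda^\star\ge\delta^2/C^2$, and the supremum
over $g$ gives the bound.

\paragraph{Optimality.}
Let $X$ be constant and let $\varepsilon\downarrow0$. The excess of each log
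loss is then the Kullback--Leibler divergence between the true marginal and
its estimate. For a two-point law with true probability $a$ and estimate $b$,
it is $(2+o(1))(a-b)^2$ as $a,b\to1/2$.

First, let every expert always be wrong, and let $Y$ equal $1$ and $2$ with
probabilities $(1+\varepsilon)/2$ and $(1-\varepsilon)/2$. Take $u=0$ and
$p=(\frac12-\varepsilon^2,\frac12+\varepsilon^2,0,\dots,0)$. The plug-in
policy predicts class $2$ and has excess defer risk $\varepsilon$. The excess
surrogate risk is $(1+o(1))\varepsilon^2/2$, so the constant is at least
$\sqrt2$.

Second, let $Y$ and $p$ be uniform on $[K]$. Let experts $1$ and $2$ be
correct with probabilities $(1+\varepsilon)/2$ and $(1-\varepsilon)/2$, and
let the others always be wrong. Take
$u=(\frac12,\frac12+\varepsilon^2,0,\dots,0)$. Since $1/K\le1/2$, the plug-in
policy selects expert $2$ while expert $1$ is optimal, so the excess defer
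risk is again $\varepsilon$. The excess surrogate risk is
$(1+o(1))(\lambda/J)\varepsilon^2$, so the constant is at least
$\sqrt{J/\lambda}$.
\end{proof}

\section{Limitations}
As in \citet{montreuil2026}, the surrogate infimum ranges over all measurable
predictors. A restricted model class need not contain the tilted predictor,
and we claim no bound relative to such a class. The update also depends on a
better policy and its population advantage, so it does not by itself define a
training procedure.

\end{document}
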